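\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Osgood's condition and non-anticipation\\ in a differential game with exit costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the zero-sum game of Bagagiolo, Maggistro and Zoppello, with decoupled Lipschitz dynamics, one $C^2$ domain per player and ordered exit costs, for running costs that depend on the states only. We keep the hypothesis that each player can exit from every boundary point. We replace the inward pointing hypothesis by a Soner-type trajectory estimate with a concave modulus $\omega$, in which the controls may anticipate. Any such modulus makes the one-player values continuous. For the game the exact threshold is Osgood's condition $\int_0^1dr/\omega(r)=+\infty$. When it holds, the estimate yields non-anticipating strategies and the game has a continuous value. For every concave $\omega$ that violates it, we construct a game on two half-spaces of $\R^4$ whose lower and upper values are both discontinuous at an interior point, and differ there.
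\end{abstract}

\section{Introduction}

In optimal control with state constraints or exit times, the continuity of the value rests on an estimate that goes back to Soner \cite{son}: if a trajectory stays in the domain, then from every nearby point there starts a nearby trajectory that also stays in the domain. In a differential game the second trajectory has to be produced without knowing the future of the first. Bagagiolo-Maggistro-Zoppello \cite{bmz} point out that Soner's construction does look ahead. They repair it by making the length of the inward correction independent of the control, and in this way they obtain the continuity of the values of a game with exit costs.

That repair works on the construction, and so it needs a strictly inward pointing control at every boundary point. We ask whether the estimate alone is enough. In the terms of \cite{bmz}, the question is whether one may drop the inward half of their Assumption 1 together with the non-anticipation requirement in their Assumption 2.

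The setting is as follows. Two players control the systems
\begin{equation}\label{eq:sys}
X'=f(X,\alpha),\quad X(0)=x\in\overline\Omega_X,\qquad
Y'=g(Y,\beta),\quad Y(0)=y\in\overline\Omega_Y,
\end{equation}
until one of them leaves its own domain. The dynamics are Lipschitz, the domains are $C^2$, each player has a strictly outward control at every boundary point, and the exit costs are ordered as in \cite{bmz}. The running cost depends on the states only, so Isaacs' condition holds. We assume that each system satisfies Soner's estimate with a concave modulus $\omega$, anticipation being allowed. The answer then depends only on Osgood's condition
\begin{equation}\label{eq:osgood}
\int_0^1\frac{dr}{\omega(r)}=+\infty .
\end{equation}
All games of this class have a continuous value if and only if (\ref{eq:osgood}) holds. Thus an estimate of order $r$ or $r|\log r|$ suffices. An estimate of order $r|\log r|^{1+\delta}$ with $\delta>0$ does not, and neither does a H\"older estimate with any exponent less than one.

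The work is divided into three points:

a) a counterexample for every modulus that violates (\ref{eq:osgood}),

b) existence and continuity of the value under (\ref{eq:osgood}),

c) the passage from anticipating to non-anticipating estimates, on which b) relies.

\medskip
{\it Point a): Section \ref{sec:example}.}

\noindent
Theorem \ref{thm:example} gives a game whose lower and upper values are discontinuous at an interior point and differ there. (The proof that they differ uses a free ultrafilter. The proof of discontinuity uses explicit strategies.) The data satisfy all the conditions that \cite{bmz} imposes on dynamics, domains and costs, except that the inward control is only tangent to the boundary.

In the main part of the example, the state decides when a player may move but not how far. Two nearby states then have almost the same trajectories, although one of them may have to commit earlier than the other. We borrow this idea from the distinction between trace equivalence and simulation in concurrency theory: see Milner \cite{mil}, and Girard-Pappas \cite{girpap} for metric versions. We repeat the mechanism on a geometric sequence of scales, which takes a finite total time exactly when (\ref{eq:osgood}) fails. Bettiol-Quincampoix-Vinter \cite{bqv} showed that a value may fail to exist under Isaacs' condition when both players act on one constrained state. That cannot be the cause here, since neither player affects the constraint of the other.

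\medskip
{\it Point b): Section \ref{sec:value}.}

\noindent
Theorem \ref{thm:value} shows that the example is sharp. Its proof combines the comparison of exit costs in \cite[Section 4]{bmz} with a game of alternating moves, as in Friedman \cite{fri}. Our hypothesis concerns trajectories and says nothing about controls. This is why we do not cover the control-dependent running costs that \cite{bmz} allows under inward pointing.

\medskip
{\it Point c): Sections \ref{sec:contr} and \ref{sec:tunings}.}

\noindent
For one player, the dependence of constrained trajectories on the initial point is studied in Arisawa-Lions \cite{arilio} and C\^arj\u a-Lazu \cite{carlaz}, among others. Non-anticipating estimates are obtained in Cardaliaguet-Quincampoix-Saint-Pierre \cite{cqs}, in Bettiol-Cardaliaguet-Quincampoix \cite{bcq} and in \cite{bmz,bqv}, in each case from an inward pointing condition. Proposition \ref{prop:tuning} uses no inward control and treats the anticipating estimate as a black box. A reflection in the sense of Skorokhod \cite{sko} decides when to invoke it. We know of no earlier result of this kind for constrained control systems, even for linear $\omega$.

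\section{The problem}

We make the following hypotheses, for some constants $M,L\ge1$:
\begin{equation}\label{eq:hyp}
\begin{array}{l}
\Omega_X\subseteq\R^n,\ \Omega_Y\subseteq\R^m\ \mbox{are nonempty open sets of class } C^2;\\
A,\ B\ \mbox{are compact subsets of Euclidean spaces, and }\lambda>0;\\
f:\R^n\times A\to\R^n,\ g:\R^m\times B\to\R^m\ \mbox{are continuous, bounded by } M,\\
\qquad\mbox{and $L$-Lipschitz in the state};\\
\ell:\R^n\times\R^m\to[0,M]\ \mbox{is $L$-Lipschitz};\\
\psi_X,\ \psi_Y,\ \psi_{XY}\ \mbox{are continuous, with values in $[0,M]$, respectively on}\\
\qquad\partial\Omega_X\times\overline\Omega_Y,\quad \overline\Omega_X\times\partial\Omega_Y,\quad \partial\Omega_X\times\partial\Omega_Y;\\
\psi_Y\le\psi_{XY}\le\psi_X\ \mbox{on }\partial\Omega_X\times\partial\Omega_Y .
\end{array}
\end{equation}
Let $\mathcal A$ and $\mathcal B$ be the sets of measurable controls on $[0,+\infty[$ with values in $A$ and $B$. Controls that agree almost everywhere are identified. We write $X(t;x,\alpha)$ and $Y(t;y,\beta)$ for the solutions of (\ref{eq:sys}), and we put
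\[
\tau_X(x,\alpha)=\inf\{t\ge0:\ X(t;x,\alpha)\notin\overline\Omega_X\}.
\]
The time $\tau_Y(y,\beta)$ is defined in the same way. With $\tau=\min\{\tau_X,\tau_Y\}$, the cost is
\[
J(x,y,\alpha,\beta)=\int_0^\tau e^{-\lambda t}\ell(X(t),Y(t))\,dt+e^{-\lambda\tau}\psi(X(\tau),Y(\tau)).
\]
Here $\psi$ is $\psi_X$, $\psi_Y$ or $\psi_{XY}$ according to whether $\tau_X<\tau_Y$, $\tau_Y<\tau_X$ or $\tau_X=\tau_Y$, and the last term is zero if $\tau=+\infty$. Player $X$ minimizes and player $Y$ maximizes.

\begin{Definition}
A map between two sets of controls is {\it non-anticipating} if, for every $t\ge0$, its input on $[0,t]$ determines its output on $[0,t]$. It has {\it delay} $h>0$ if, for every $t\ge0$, its input on $[0,t]$ determines its output on $[0,t+h]$. It is {\it stepwise} if there are times $0=t_0<t_1<\dots$, tending to $+\infty$, such that its input on $[0,t_i]$ determines its output on $[0,t_{i+1}]$ for every $i$.
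\end{Definition}

Let $\Gamma$ and $\Xi$ be the sets of non-anticipating maps $\mathcal B\to\mathcal A$ and $\mathcal A\to\mathcal B$. The lower and upper values of Elliott-Kalton \cite{ellkal} are
\[
\underline V(x,y)=\inf_{\gamma\in\Gamma}\sup_{\beta\in\mathcal B}J(x,y,\gamma[\beta],\beta),\qquad
\overline V(x,y)=\sup_{\xi\in\Xi}\inf_{\alpha\in\mathcal A}J(x,y,\alpha,\xi[\alpha]).
\]
A stepwise map is non-anticipating. If one of $\gamma\in\Gamma$ and $\xi\in\Xi$ is stepwise, induction on $i$ gives controls with $\alpha=\gamma[\beta]$ and $\beta=\xi[\alpha]$. Hence a stepwise strategy bounds both values:
\begin{equation}\label{eq:step}
\begin{array}{ll}
\max\{\underline V,\overline V\}(x,y)\le\sup_\beta J(x,y,\gamma[\beta],\beta)&\mbox{if $\gamma$ is stepwise},\\[2pt]
\min\{\underline V,\overline V\}(x,y)\ge\inf_\alpha J(x,y,\alpha,\xi[\alpha])&\mbox{if $\xi$ is stepwise}.
\end{array}
\end{equation}

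\section{Controllability and trajectory estimates}\label{sec:contr}

\begin{Definition}
A {\it modulus} is a continuous, nondecreasing and concave function $\omega:[0,+\infty[\to[0,+\infty[$ that vanishes only at $0$.
\end{Definition}

A modulus is subadditive and $\omega(r)/r$ is nonincreasing. Therefore
\begin{equation}\label{eq:conc}
\min\{1,r/\sigma\}\,\omega(\sigma)\le\omega(r)\le\max\{1,r/\sigma\}\,\omega(\sigma)\qquad(r\ge0,\ \sigma>0).
\end{equation}
Integrating the second inequality, we get, for a function $u\ge0$ on an interval $I$,
\begin{equation}\label{eq:jensen}
\int_Iu\le\sigma\quad\Longrightarrow\quad\int_I\omega(u)\le(|I|+1)\,\omega(\sigma).
\end{equation}

We state two assumptions for player $X$. They are always imposed on both players.

\medskip
{\it Assumption O.} For every $x\in\partial\Omega_X$ there is $a\in A$ such that $f(x,a)$ has a positive scalar product with the outer normal at $x$.

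\medskip
{\it Assumption S$(\omega)$.} For every $T>0$ and every compact $K\subseteq\overline\Omega_X$ there is a constant $C$ with the following property. Given $x,\tilde x\in K$ and $\alpha\in\mathcal A$, there is $\tilde\alpha\in\mathcal A$ such that $\tau_X(\tilde x,\tilde\alpha)\ge\tau_X(x,\alpha)$ and
\[
\|X(t;\tilde x,\tilde\alpha)-X(t;x,\alpha)\|\le C\omega(\|x-\tilde x\|)\quad\mbox{for }0\le t\le\min\{\tau_X(x,\alpha),T\}.
\]

\medskip
Assumption O is the outward half of Assumption 1 of \cite{bmz}. The inward half implies S$(\omega)$ with $\omega(r)=r$, by \cite{son}. We stress that $\tilde\alpha$ may depend on the whole of $\alpha$.

We call $\alpha$ {\it admissible for} $x$ if $\tau_X(x,\alpha)=+\infty$. Under S$(\omega)$ every $\tilde x\in\overline\Omega_X$ has an admissible control. Indeed, comparison with one fixed interior point gives a control whose exit time is bounded below by a positive constant independent of $\tilde x$, and such controls can be concatenated. For each $\tilde x$ we fix one admissible control and denote it by $\alpha_{\tilde x}$.

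The next result is proved in Section \ref{sec:tunings}. It provides what \cite{bmz} calls a non-anticipating tuning, and even one with a delay.

\begin{Proposition}\label{prop:tuning}
Assume (\ref{eq:hyp}), O and S$(\omega)$, where $\omega$ satisfies (\ref{eq:osgood}). Let $T,\eps>0$ and let $K\subseteq\overline\Omega_X$ be compact. There is $h>0$ such that, whenever $x,\tilde x\in K$ and $\|x-\tilde x\|\le h$, there is a map $\Theta:\mathcal A\to\mathcal A$ with delay $h$ and with the following properties. For every $\alpha$, setting $\tau=\tau_X(x,\alpha)$ and $\tilde\tau=\tau_X(\tilde x,\Theta[\alpha])$,

i) $\tilde\tau\ge\tau$;

ii) $\|X(t;\tilde x,\Theta[\alpha])-X(t;x,\alpha)\|\le\eps$ for $0\le t\le\min\{\tau,T\}$;

iii) $\tilde\tau\le\tau+\eps$ if $\tau\le T$.

\noindent
The same holds for player $Y$.
\end{Proposition}

\section{A game without value}\label{sec:example}

\begin{Theorem}\label{thm:example}
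Let $\omega$ be a modulus with $\int_0^1dr/\omega(r)<+\infty$. There are a half-space $\Omega\subset\R^4$, a dynamics $f:\R^4\times[0,1]^3\to\R^4$ and a point $x_0\in\Omega$ with the following properties. For every $\lambda>0$, the game with
\[
\Omega_X=\Omega_Y=\Omega,\quad g=f,\quad \ell(x,y)=\min\{1,\|x-y\|\},\quad\psi_X=1,\quad\psi_Y=\psi_{XY}=0
\]
satisfies (\ref{eq:hyp}), O and S$(\omega)$, and

i) both $\underline V$ and $\overline V$ are discontinuous at $(x_0,x_0)$;

ii) $\underline V(x_0,x_0)=0<\overline V(x_0,x_0)$.
\end{Theorem}

We first define the dynamics. The modulus $\min\{\omega(r),\sqrt r\}$ also violates (\ref{eq:osgood}), so we may assume that $\omega(r)\le\sqrt r$.

\medskip
{\it Stages and slots.} For $k\ge1$ put
\[
\sigma_k=5^{-k},\qquad l_k=\frac{\sigma_k}{\omega(\sigma_k)},\qquad s_k=4\sum_{i\ge k}l_i .
\]
The series converges because $l_k\le\frac54\int_{\sigma_{k+1}}^{\sigma_k}dr/\omega(r)$. {\it Stage} $k$ is the interval $I_k=[s_{k+1},s_k]$. The stages accumulate at $0$, and stage $k$ comes right after stage $k+1$. We divide $I_k$ into four {\it slots} of length $l_k$, labelled $0,3,2,1$ from left to right. Let $\phi_{k,j}$ be the symmetric tent function of height $2\omega(\sigma_k)$ supported on slot $j$. Its integral is $\sigma_k$, and its Lipschitz constant is $4\omega(\sigma_k)^2/\sigma_k\le4$.

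\medskip
{\it Speed limits.} We use three {\it levels}
\[
r_1=0,\qquad r_2=1,\qquad r_3=3,
\]
chosen so that their mutual distances are $1$, $2$ and $3$. Let $\zeta(r)=\min\{1,(2-8|r|)^+\}$. This function equals $1$ for $|r|\le1/8$ and $0$ for $|r|\ge1/4$. Define
\[
c_{k,j}(z)=j\,\zeta\Big(\frac z{\sigma_{k+1}}-r_j\Big)\quad(j=1,2,3),\qquad c_{k,0}=3-c_{k,1}-c_{k,2}-c_{k,3},
\]
\[
\mu_k(s,z)=\sum_{j=0}^3c_{k,j}(z)\,\phi_{k,j}(s).
\]
At each $z$, at most one of $c_{k,1},c_{k,2},c_{k,3}$ is nonzero. All four weights take values in $[0,3]$ and are $(120/\sigma_k)$-Lipschitz. Since they add up to $3$,
\begin{equation}\label{eq:total}
\int_{I_k}\mu_k(s,z)\,ds=3\sigma_k\qquad\mbox{for every }z.
\end{equation}
With $C_0=480$, and using (\ref{eq:conc}) for the first inequality, we also have
\begin{equation}\label{eq:mu}
|\mu_k(s,z)-\mu_k(s,\tilde z)|\le C_0\,\omega(|z-\tilde z|),\qquad
\int_{I_k}|\mu_k(s,z)-\mu_k(s,\tilde z)|\,ds\le C_0|z-\tilde z|.
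\end{equation}

\medskip
{\it The system.} The state is $(s,p,q,w)$, the domain is $\Omega=\{w>0\}$, and the control is $(u,\hat p,\hat q)\in[0,1]^3$. Let $\pi$ be the projection of $\R$ onto $[0,1]$. Let $\phi$ be the symmetric tent function of height $2$ supported on $[0,1]$. Put $C_1=C_0(s_1+1)$. The dynamics is
\begin{equation}\label{eq:dyn}
\left\{
\begin{array}{l}
s'=1,\\[2pt]
p'=4\,\phi(s+2)\,\pi(w)+u\sum_{k\ {\rm odd}}\mu_k(s,\hat q),\\[2pt]
q'=5C_1\,\phi(s+1)\,\omega(\hat p)+u\sum_{k\ {\rm even}}\mu_k(s,\hat p),\\[2pt]
w'=-|\hat p-\pi(p)|-|\hat q-\pi(q)|.
\end{array}\right.
\end{equation}
The two sums are bounded, $12$-Lipschitz in $s$, and uniformly continuous in $\hat p,\hat q$ by (\ref{eq:mu}). Hence (\ref{eq:hyp}) holds. At every state some control gives $w'\le-1/2$, so Assumption O holds too.

We call $s$ the {\it clock} and $w$ the {\it fuel}. The player declares values $\hat p,\hat q$ for its own coordinates and spends fuel on any discrepancy. A trajectory is {\it truthful} if $\hat p=\pi(p)$ and $\hat q=\pi(q)$, in which case $w$ is constant. By Carath\'eodory's theorem, a truthful trajectory exists for every initial point and every measurable $u$. The terms containing $\phi$ act only before clock $0$. Their role is to turn unspent fuel into a displacement larger than that fuel can later correct.

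In an odd stage we call $p$ {\it active} and $q$ {\it frozen}, and in an even stage we exchange these names. Let $v$ be the velocity of the active coordinate in stage $k$, and let $z$ be the constant value of the frozen one. By (\ref{eq:mu}), along any trajectory,
\begin{equation}\label{eq:speed}
0\le v\le\mu_k(s,\pi(z))+C_0\,\omega(|w'|).
\end{equation}
If $0\le w\le\bar w$ while the clock runs through an interval $I\subseteq[0,s_1]$, then (\ref{eq:jensen}) gives
\begin{equation}\label{eq:excess}
\int_IC_0\,\omega(|w'|)\le C_1\,\omega(\bar w).
\end{equation}

\begin{Lemma}\label{lem:S}
The system (\ref{eq:dyn}) satisfies S$(\omega)$.
\end{Lemma}

\begin{proof}
Fix $T$ and $K$, and let $C$ denote constants depending only on them and on the system. A trajectory can be continued truthfully from its exit time, so we may assume that $\alpha$ is admissible for $x$. Let $\eps=\|x-\tilde x\|>0$, and note that $\eps\le C\omega(\eps)$. We construct an admissible trajectory from $\tilde x$, whose coordinates are marked by a tilde.

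1) If the clocks differ, let the trajectory with the smaller clock run until they agree. It uses $\alpha$ if it is the first trajectory, and it is truthful if it is the second. This takes time at most $\eps$, and the resulting time shift changes distances by at most $M\eps$. So we may assume that the clocks are equal.

2) The second trajectory uses $\alpha$ until $\tilde w=0$ or until time $T$, and it is truthful from then on. It is therefore admissible. Up to that moment, the distance is at most $C\eps$ by Gronwall's lemma. Restarting there, we may assume that initially
\[
\tilde w=0,\qquad w,\ |p-\tilde p|,\ |q-\tilde q|\le C\eps .
\]
Then $|w-\tilde w|\le C\eps$ at all times and $\int|w'|\le C\eps$. Only $\tilde u$ remains to be chosen.

3) While $s\le0$ we have $|p-\tilde p|\le C\eps$, and by subadditivity
\[
|q'-\tilde q'|\le5C_1\phi(s+1)\big(\omega(|w'|)+\omega(C\eps)\big).
\]
Thus $|q-\tilde q|\le C\omega(\eps)$ by (\ref{eq:jensen}). If the initial clock is nonpositive, we keep $\tilde u=0$ until a clock $s_k\le\eps$, which adds at most $M\eps$ to the error. In all cases we are left with an error at most $C\omega(\eps)$ and with finitely many stages, of which only the first may be incomplete.

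4) Consider one of these stages, say stage $k$, and let $\Delta$ be the value of $\max\{|p-\tilde p|,|q-\tilde q|\}$ when we enter it. Let $z,\tilde z$ be the frozen coordinates and $v,\tilde v$ the active velocities. Put
\[
\mu=\mu_k(\cdot,\pi(z)),\quad\tilde\mu=\mu_k(\cdot,\pi(\tilde z)),\quad v_1=\min\{v,\mu\},\quad v_2=\min\{v_1,\tilde\mu\}.
\]
Any measurable $\tilde v$ with $0\le\tilde v\le\tilde\mu$ is produced by some $\tilde u$. By (\ref{eq:mu}), $\int(v_1-v_2)\le C_0\Delta$. By (\ref{eq:speed}) and (\ref{eq:excess}), the numbers $b_k=\int(v-v_1)$ satisfy $\sum_kb_k\le C\omega(\eps)$.

In an incomplete stage we take $\tilde v=v_2$. In a complete stage, (\ref{eq:total}) gives
\[
\int v_2\le\int v_1\le3\sigma_k=\int\tilde\mu .
\]
So there is $\theta\in[0,1]$ for which $\tilde v=v_2+\theta(\tilde\mu-v_2)$ satisfies $\int\tilde v=\int v_1$. (The choice of $\theta$ anticipates.) Then $\tilde v-v_1$ is the difference of the two nonnegative functions $\tilde v-v_2$ and $v_1-v_2$, which have the same integral.

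In both cases the error during the stage is at most $(1+C_0)\Delta+b_k$. At the end of a complete stage it is at most $\Delta+b_k$. Summing over the stages, we see that the error never exceeds $C\omega(\eps)$. After clock $s_1$ the coordinates $p$ and $q$ are constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
For $\eps\ge0$ put
\[
x_\eps=(-3,\,0,\,\eps,\,1/4),\qquad x_\eps^-=(-3-\eps,\,0,\,0,\,1/4).
\]
Player $Y$ always starts from $x_0$.

1) {\it Upper bounds.} From $x_0$, the strategy $\gamma[\beta]=\beta$ has zero cost. Hence $\underline V(x_0,x_0)=0$.

From $x_\eps^-$ with $\eps>0$, let $X$ use the control $(0,0,0)$ until time $\eps$, when it reaches $x_0$, and $\beta(t-\eps)$ afterwards. This strategy is stepwise. The distance between the players is at most $M\eps$, and $X$ can exit only after $Y$. By (\ref{eq:step}),
\begin{equation}\label{eq:small}
\max\{\underline V,\overline V\}(x_\eps^-,x_0)\le M\eps/\lambda .
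\end{equation}

From now on $X$ starts from $x_\eps$, with $\eps\ge0$, so the two clocks agree. Put $T_*=s_1+4$. We define a strategy $\xi$ for $Y$ against all controls of $X$, and in the estimates of points 2)--5) we suppose that $\tau_X>T_*$. The coordinates $p,q$ of $X$ are nonnegative and nondecreasing.

2) {\it Fuel forces a displacement.} Let $\bar w\in[0,1/4]$ be the fuel of $X$ at clock $-1$, and let $\bar q\ge\eps$ be its coordinate $q$ at clock $0$. We claim that
\begin{equation}\label{eq:tax}
C_1\,\omega(\bar w)\le\tfrac25\,\bar q .
\end{equation}
We may assume that $\bar w>0$. Since $w$ is nonincreasing, $\pi(p)\ge4\bar w$ for $s\in[-1,0]$. On this interval $\hat p\ge4\bar w-|w'|$, and (\ref{eq:conc}) gives
\[
\omega(\hat p)\ge\omega(4\bar w)\Big(1-\frac{|w'|}{4\bar w}\Big).
\]
Now $\int\phi=1$, $\phi\le2$, and the integral of $|w'|$ over this interval is at most $\bar w$. Hence $\bar q\ge\frac52C_1\omega(4\bar w)$, and (\ref{eq:tax}) follows.

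3) {\it The motion of $Y$.} For $s\in[-3,-2]$, player $Y$ uses the control $(0,1/4,0)$, which spends exactly all its fuel. Afterwards it is truthful. So it never exits from $\overline\Omega$, and it reaches clock $0$ with $p=q=0$.

In each stage $k$ it will raise its active coordinate by $r_{j_k}\sigma_k$, for some $j_k\in\{1,2,3\}$. Since $3\sum_{i\ge1}\sigma_{k+2i}=\sigma_k/8$, at the end of stage $k$ this coordinate lies in
\begin{equation}\label{eq:rail}
\big[\,r_{j_k}\sigma_k,\ (r_{j_k}+1/8)\sigma_k\,\big]\subset[0,1].
\end{equation}
Consequently, if $j_{k+1}=j$, the speed limit of $Y$ in stage $k$ is
\[
(3-j)\phi_{k,0}+j\,\phi_{k,j}.
\]
Let $r$ and $r+j$ be the two levels at distance $j$. They are $0,1$ for $j=1$, they are $1,3$ for $j=2$, and they are $0,3$ for $j=3$. In each case $r\le3-j$, so $Y$ can play the following rule, with $u$ constant on each slot.

\smallskip
{\it Rule for stage $k$, when $j_{k+1}=j$.} In slot $0$, advance by $r\sigma_k$. At the beginning of slot $j$, observe the active coordinate $P$ of $X$. If $P\ge(r+1/4)\sigma_k$, do not move any further. Otherwise advance by $j\sigma_k$.

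\smallskip
We denote by $\Phi_k(j)$ the resulting index $j_k$. The map $\Phi_k$ depends only on the trajectory of $X$ up to clock $s_k$.

4) {\it The rule carries a separation to the next scale.} Let $F_k$ be the set of $j\in\{1,2,3\}$ such that, at the end of stage $k$, the active coordinate of $X$ is at distance at least $\sigma_k/4$ from $r_j\sigma_k$. This set is never empty. We claim that
\begin{equation}\label{eq:carry}
\tfrac25\,\bar q\le\tfrac12\,\sigma_k\quad\Longrightarrow\quad\Phi_k(F_{k+1})\subseteq F_k .
\end{equation}
Let $j\in F_{k+1}$, and let $z\ge0$ be the frozen coordinate of $X$ in stage $k$. Then $z$ is at distance at least $\sigma_{k+1}/4$ from $r_j\sigma_{k+1}$, and so is $\pi(z)$. Thus $c_{k,j}(\pi(z))=0$. The slots after slot $j$ have labels $j-1,\dots,1$, and at most one of them has a nonzero weight. So their total weight is at most $j-1$.

By (\ref{eq:speed}), (\ref{eq:excess}) and (\ref{eq:tax}), the active coordinate of $X$ therefore ends the stage in
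\[
\big[\,P,\ P+(j-1/2)\sigma_k\,\big].
\]
If $P\ge(r+1/4)\sigma_k$, it ends at least $\sigma_k/4$ above $r\sigma_k$. Otherwise it ends at least $\sigma_k/4$ below $(r+j)\sigma_k$. This proves (\ref{eq:carry}).

If $j_1\in F_1$, then by (\ref{eq:rail}) the coordinates $p$ of the two players differ by at least $\sigma_1/8=1/40$ after clock $s_1$.

5) {\it The strategy.} At clock $0$ player $Y$ knows $\bar q$. There are three cases.

5a) $\bar q\ge1/100$. Player $Y$ uses $u=0$ forever. The coordinates $q$ of the players then differ by at least $1/100$ after clock $0$.

5b) $0<\bar q<1/100=\sigma_2/4$. Let $k_0\ge4$ be the least even integer with $\sigma_{k_0}\le4\bar q$. Player $Y$ uses $u=0$ in the stages $k\ge k_0$ and follows the rule in the remaining ones. Then $j_{k_0}=1$. This index belongs to $F_{k_0}$, because $q$ is active in stage $k_0$ and $\bar q\ge\sigma_{k_0}/4$. By minimality $\sigma_{k_0-2}>4\bar q$, so $\sigma_k>\frac45\bar q$ for all $k<k_0$. Repeated use of (\ref{eq:carry}) gives $j_1\in F_1$.

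5c) $\bar q=0$, which is possible only if $\eps=0$. Now (\ref{eq:carry}) applies to every $k$, but there is no first stage from which to start. For $i\ge1$ put
\[
j^i_i=\min F_i,\qquad j^i_k=\Phi_k(j^i_{k+1})\quad(1\le k<i).
\]
Fix a free ultrafilter on the positive integers, independent of the control of $X$, and let $j_k$ be the limit of $j_k^i$ in $i$ along it. The indices take finitely many values, so $j_k=\Phi_k(j_{k+1})$ for all $k$. Moreover $j_k$ depends only on the trajectory of $X$ up to clock $s_k$, since each $j^i_k$ does. By (\ref{eq:carry}), $j_1^i\in F_1$ for all $i$, and so $j_1\in F_1$.

Player $Y$ follows the rule in every stage, with these indices. This does define a trajectory. Indeed, integrating the prescribed velocities from clock $0$ gives a curve that satisfies (\ref{eq:rail}) for all $k$. The curve therefore has the speed limits found in point 3), and it solves (\ref{eq:dyn}) with truthful declarations.

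6) {\it Conclusion.} In all three cases the control of $Y$ up to any time depends only on the trajectory of $X$ up to that time. So $\xi\in\Xi$. If $\tau_X\le T_*$, the exit cost gives $J\ge e^{-\lambda T_*}$. Otherwise point 5) gives $\ell\ge1/100$ during the time interval $[T_*-1,T_*]$, in which the clock runs from $s_1$ to $s_1+1$. Hence
\[
\overline V(x_\eps,x_0)\ge\inf_\alpha J(x_\eps,x_0,\alpha,\xi[\alpha])\ge c_*:=e^{-\lambda T_*}/100\qquad(\eps\ge0).
\]
With $\eps=0$ this proves ii).

If $\eps>0$, then case 5c) does not occur and $k_0$ is bounded in terms of $\eps$. So $Y$ observes $X$ only at times belonging to a fixed finite set, and $\xi$ is stepwise. By (\ref{eq:step}), both values are at least $c_*$ at $(x_\eps,x_0)$. Together with (\ref{eq:small}), this proves i).
\end{proof}

\begin{Remark}
The theorem remains true if the velocity sets of (\ref{eq:dyn}) are replaced by their convex hulls. Indeed $|w'|=-w'$ is linear in the velocity and $\omega$ is concave. Hence (\ref{eq:speed}), the bound on $q'-\tilde q'$ in Lemma \ref{lem:S} and the lower bound on $q'$ in point 2) all survive convex combinations. On the other hand, the dynamics (\ref{eq:dyn}) is only Lipschitz in the state. We do not know whether the threshold is the same for smooth dynamics.
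\end{Remark}

\section{The values under Osgood's condition}\label{sec:value}

\begin{Theorem}\label{thm:value}
Assume (\ref{eq:hyp}), O and S$(\omega)$, where $\omega$ satisfies (\ref{eq:osgood}). Then $\underline V=\overline V$, and this function is continuous on $\overline\Omega_X\times\overline\Omega_Y$.
\end{Theorem}

\begin{proof}
Fix compact sets $K_X\subseteq\overline\Omega_X$ and $K_Y\subseteq\overline\Omega_Y$, and fix $T>0$ and $0<\eps<1$. The cost accumulated after time $T$ always lies between $0$ and
\[
\delta_T=M(1+1/\lambda)e^{-\lambda T}.
\]
We write $o(1)$ for quantities that tend to $0$ with $\eps$, uniformly in the initial points and the controls, when $K_X,K_Y,T$ are fixed.

Take $h$ as in Proposition \ref{prop:tuning} for both players. Let $z_1=(x_1,y_1)$ and $z_2=(x_2,y_2)$ be points of $K_X\times K_Y$ at distance at most $h$. Let $\Theta_X$ be the map given for $(x,\tilde x)=(x_2,x_1)$, and let $\Theta_Y$ be the one given for $(y,\tilde y)=(y_1,y_2)$.

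1) Following the argument of \cite[Section 4]{bmz}, we show that, for all $\alpha$ and $\beta$,
\begin{equation}\label{eq:compare}
J(z_1,\Theta_X[\alpha],\beta)\le J(z_2,\alpha,\Theta_Y[\beta])+\delta_T+o(1).
\end{equation}
Let $\tau_X^i,\tau_Y^i$ be the exit times in the play that starts from $z_i$. By property i),
\begin{equation}\label{eq:order}
\tau_X^1\ge\tau_X^2,\qquad\tau_Y^2\ge\tau_Y^1 .
\end{equation}
So both plays last at least until $t_*=\min\{\tau_X^2,\tau_Y^1\}$. By ii), their states are within $2\eps$ of each other until $\min\{t_*,T\}$. This gives (\ref{eq:compare}) if $t_*>T$.

If $t_*\le T$, then by iii) both plays end in $[t_*,t_*+\eps]$. Their running costs, final discount factors and final states thus differ by $O(\eps)$. If the same exit cost applies in both plays, we conclude by its uniform continuity on compact sets. Otherwise (\ref{eq:order}) leaves only three possibilities for the exit costs of the first and second play:
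\[
(\psi_Y,\psi_{XY}),\qquad(\psi_Y,\psi_X),\qquad(\psi_{XY},\psi_X).
\]
In each of them, $Y$ ends the first play on $\partial\Omega_Y$ and $X$ ends the second play on $\partial\Omega_X$. These two positions form a point of $\partial\Omega_X\times\partial\Omega_Y$ within $O(\eps)$ of both final states. The ordering of the exit costs at this point, together with uniform continuity, gives (\ref{eq:compare}).

2) Take $N$ with $Nh>T$, and consider the following game with $N$ rounds, starting from $z_2$. In round $i$, player $Y$ chooses its control $\beta^i$ on $[(i-1)h,ih]$, and then $X$ chooses its control $\alpha^i$ on the same interval. After time $Nh$ both controls are fixed constants. Put
\[
W=\sup_{\beta^1}\inf_{\alpha^1}\cdots\sup_{\beta^N}\inf_{\alpha^N}J(z_2,\alpha,\beta).
\]
Changing the controls after time $Nh$ changes $J$ by at most $\delta_T$. Choosing an $(\eps/N)$-optimal move in each round, we obtain maps $\xi:\mathcal A\to\mathcal B$ and $\gamma:\mathcal B\to\mathcal A$ such that, for all $\alpha$ and $\beta$,
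\[
J(z_2,\alpha,\xi[\alpha])\ge W-\eps-\delta_T,\qquad J(z_2,\gamma[\beta],\beta)\le W+\eps+\delta_T .
\]
The map $\xi$ is stepwise. The map $\gamma$ may anticipate, but its input on $[0,ih]$ determines its output on $[0,ih]$ for every integer $i$. Since $\Theta_X$ and $\Theta_Y$ have delay $h$, the map $\Theta_X\circ\gamma\circ\Theta_Y$ is stepwise.

3) Apply (\ref{eq:step}) to $\xi$ at $z_2$ and to $\Theta_X\circ\gamma\circ\Theta_Y$ at $z_1$. Using (\ref{eq:compare}) with $\alpha=\gamma[\Theta_Y[\beta]]$, we get
\[
\max\{\underline V,\overline V\}(z_1)\le W+2\delta_T+o(1)\le\min\{\underline V,\overline V\}(z_2)+3\delta_T+o(1).
\]
The error is made arbitrarily small by choosing first $T$ and then $\eps$. The case $z_1=z_2$ gives $\underline V=\overline V$. The general case gives uniform continuity on $K_X\times K_Y$.
\end{proof}

\begin{Remark}
Point 1) uses only properties i)--iii), and not the delay. Maps with these properties exist under O and S$(\omega)$ for every modulus: take $\tilde\alpha$ from S$(\omega)$ and, if $\tau\le T$, switch to an outward control at time $\tau$, as at the end of Section \ref{sec:tunings}. By (\ref{eq:compare}), the open-loop values $\sup_\beta\inf_\alpha J$ and $\inf_\alpha\sup_\beta J$ are then continuous. So is the value of every one-player exit-time problem with costs as in (\ref{eq:hyp}), which is the case $\Omega_Y=\R^m$, $g=0$. All this applies to the system (\ref{eq:dyn}). The discontinuity in Theorem \ref{thm:example} therefore arises only when a player has to react to the other without anticipating.
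\end{Remark}

\section{On the construction of non-anticipating tunings}\label{sec:tunings}

In this section we prove Proposition \ref{prop:tuning}. We assume (\ref{eq:hyp}) and S$(\omega)$, and we normalize $\omega(1)=1$. The two lemmas below hold for every modulus. We fix $\rho\in C^2(\R^n)$ that is positive in $\Omega_X$, is negative outside $\overline\Omega_X$, and has $\nabla\rho\ne0$ on $\partial\Omega_X$.

\begin{Lemma}\label{lem:repair}
For every compact $K\subseteq\overline\Omega_X$ there are $\bar h\in\,]0,1]$ and $C>0$ with the following property. Let $\hat Z$ be a trajectory on $[0,t]$, with $t\le\bar h$, that starts in $K$ and satisfies $\rho(\hat Z)\ge-d$ for some $d\ge0$. Then there is a trajectory on $[0,t]$, with the same initial point, that stays in $\overline\Omega_X$ and within $C\omega(d)$ of $\hat Z$.
\end{Lemma}

\begin{proof}
We may assume that $d=-\min\rho(\hat Z)>0$. Then $\hat Z$ meets the boundary. Hence $d=O(\bar h)$, and $x=\hat Z(0)$ is within $M\bar h$ of $\partial\Omega_X$. For small $\bar h$ this gives $\|\nabla\rho(x)\|\ge2c$, where $c>0$ depends only on $K$.

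Let $\nu=\nabla\rho(x)/\|\nabla\rho(x)\|$, and let $Z^+$ start from $x+(d/c)\nu$ with the control of $\hat Z$. By Gronwall's lemma, $Z^+-\hat Z=(d/c)(\nu+O(\bar h))$ on $[0,t]$. On the segments joining $\hat Z$ to $Z^+$ we have $\nabla\rho=\nabla\rho(x)+O(\bar h)$. Thus, for small $\bar h$,
\[
\rho(Z^+)\ge\rho(\hat Z)+d\ge0\quad\mbox{on }[0,t].
\]
Apply S$(\omega)$ to the trajectory $Z^+$ and the point $x$. The resulting trajectory stays in $\overline\Omega_X$ on $[0,t]$. Its distance from $\hat Z$ is $O(\omega(d/c)+d)$, which is $O(\omega(d))$ by (\ref{eq:conc}).
\end{proof}

We now apply this correction on many consecutive short intervals. The difficulty is that a correction could bring the trajectory closer to the boundary and so cause a larger correction later. To prevent this, we stop each correction at the moment when an a priori bound on the violation is largest.

\begin{Lemma}\label{lem:scale}
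For every $T>0$ and every compact $K\subseteq\overline\Omega_X$ there are $\bar h\in\,]0,1]$ and $\Lambda\ge1$ with the following property. Let $0<h\le\bar h$, put $\kappa=\omega(h^2)/h^2$, and suppose that $\Lambda\kappa h\le1$. Let $x,\tilde x\in K$ with $\|x-\tilde x\|\le h$. Then there is a map $\Theta$ with delay $h$, from the controls admissible for $x$ to those admissible for $\tilde x$, such that $\Theta[\alpha]=\alpha_{\tilde x}$ on $[0,2h]$ and
\[
\|X(t;\tilde x,\Theta[\alpha])-X(t;x,\alpha)\|\le2\Lambda\kappa h\,e^{\Lambda\kappa t}\qquad(0\le t\le T).
\]
\end{Lemma}

\begin{proof}
1) {\it Constants.} Let $K'$ be a closed ball containing all trajectories from $K$ up to time $T+3$. Let $R$ be a Lipschitz constant on $K'$ for $\rho$ and for all the functions $\nabla\rho\cdot f(\cdot,a)$, $a\in A$. Take $\bar h$ and $C$ from Lemma \ref{lem:repair} for the set $K'\cap\overline\Omega_X$. Put
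\[
M'=2M+1,\qquad\Lambda=e^{L(T+1)}\big(M'+3CRM'+C(T+1)\big),\qquad E(t)=\Lambda\kappa h\,e^{\Lambda\kappa t}.
\]
By (\ref{eq:conc}) we have $\kappa\ge1$ and $\omega(d)\le\kappa(d+h^2)$ for all $d\ge0$.

2) {\it The sizes of the corrections.} Let $\alpha$ be admissible for $x$, let $Z=X(\cdot;x,\alpha)$, and let $t_i=ih$. Define
\[
G(t)=\rho(Z(t))-RM'h\,e^{\Lambda\kappa t},\qquad D_i=\max_{[0,t_i]}(-G)^+,\qquad d_i=D_{i+1}-D_i .
\]
The $D_i$ are the values at the grid times of Skorokhod's reflection term for $G$. Since $\rho(Z)\ge0$ and $\Lambda\kappa h\le1$, we have $D_{i+1}\le3RM'h\,e^{\Lambda\kappa t_i}$. For $t_i\le T$ we also have
\[
\sum_{j\le i}\omega(d_j)\le\kappa\big(D_{i+1}+(T+1)h\big).
\]
By the choice of $\Lambda$, it follows that
\begin{equation}\label{eq:budget}
e^{L(T+1)}\Big(M'h+C\sum_{j\le i}\omega(d_j)\Big)\le E(t_i).
\end{equation}
Differentiation and the choice of $R$ give the following fact.

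\smallskip
$(*)$ If, on some interval, a trajectory $\tilde Z$ in $K'$ uses the control $\alpha$ and satisfies $\|\tilde Z-Z\|\le E$, then $\rho(\tilde Z)-G$ is nondecreasing there.

\smallskip
3) {\it The induction.} Put $\tilde Z(0)=X(2h;\tilde x,\alpha_{\tilde x})$, so that $\|\tilde Z(0)-x\|\le M'h$. We extend $\tilde Z$ successively to the intervals $[t_i,t_{i+1}]$ with $t_i\le T$, keeping it in $\overline\Omega_X$ and preserving the inequalities
\begin{equation}\label{eq:ind}
\|\tilde Z(t_i)-Z(t_i)\|\le e^{Lt_i}\Big(M'h+C\sum_{j<i}\omega(d_j)\Big),\qquad
\rho(\tilde Z(t_i))\ge G(t_i)+D_i .
\end{equation}
They hold for $i=0$, because $G(0)+D_0=(\rho(x)-RM'h)^+$.

Suppose that they hold for $i$. Let $\hat Z$ start from $\tilde Z(t_i)$ at time $t_i$ and use $\alpha$ on $[t_i,t_{i+1}]$. By Gronwall's lemma and (\ref{eq:budget}), $\|\hat Z-Z\|\le E$ on this interval. So $(*)$ gives
\[
\rho(\hat Z)\ge G+D_i\ge-d_i\quad\mbox{on }[t_i,t_{i+1}].
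\]
If $d_i=0$, we take $\tilde Z=\hat Z$, and (\ref{eq:ind}) holds for $i+1$.

If $d_i>0$, let $t^*\in\,]t_i,t_{i+1}]$ be the first time at which $G=-D_{i+1}$. On $[t_i,t^*]$, let $\tilde Z$ be the trajectory that Lemma \ref{lem:repair} associates with $\hat Z$ and $d_i$. On $[t^*,t_{i+1}]$, let it use $\alpha$. On the whole of $[t_i,t_{i+1}]$ we then have
\[
\|\tilde Z-Z\|\le e^{Lh}\big(\|\tilde Z(t_i)-Z(t_i)\|+C\omega(d_i)\big).
\]
This gives the first inequality of (\ref{eq:ind}) for $i+1$, and also $\|\tilde Z-Z\|\le E$ by (\ref{eq:budget}). At time $t^*$ we have $\rho(\tilde Z)\ge0=G+D_{i+1}$. Hence $(*)$ yields
\[
\rho(\tilde Z)\ge G+D_{i+1}\ge0\quad\mbox{on }[t^*,t_{i+1}],
\]
which completes the induction. After the last interval we continue $\tilde Z$ with the fixed admissible control of the point reached.

4) {\it The delay.} The step on $[t_i,t_{i+1}]$ involves only the restriction of $\alpha$ to $[0,t_{i+1}]$, and we make the choice in Lemma \ref{lem:repair} a function of this restriction. Let $\Theta[\alpha]$ be $\alpha_{\tilde x}$ on $[0,2h]$, followed by the control of $\tilde Z$. If $t_i\le t<t_{i+1}$, then $\alpha$ on $[0,t]$ determines $\Theta[\alpha]$ up to time $t_i+2h>t+h$. So $\Theta$ has delay $h$.

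For $2h\le t\le T$, the distance to be estimated is
\[
\|\tilde Z(t-2h)-Z(t)\|\le E(t)+2Mh\le2E(t).
\]
For $t\le2h$ it is at most $(4M+1)h\le2E(t)$.
\end{proof}

\begin{Remark}
If $\omega(r)=r$, then $\kappa=1$, and for nearby points we may take $h=\|x-\tilde x\|$. On a $C^2$ domain, a linear anticipating estimate thus implies a linear non-anticipating one, with no controllability hypothesis.
\end{Remark}

\begin{proof}[Proof of Proposition \ref{prop:tuning}]
Let $K_T$ be the set of points of $\overline\Omega_X$ within $MT$ of $K$. Take $\bar h$ and $\Lambda$ from Lemma \ref{lem:scale} for $T$ and $K_T$. Let $0<\eta\le\min\{\eps,\bar h\}$, to be fixed at the end.

1) {\it The scales.} Put
\[
h_j=\exp(-2^j),\qquad\kappa_j=\frac{\omega(h_j^2)}{h_j^2},\qquad\theta_j=\frac{2^j}{4\Lambda\kappa_j}.
\]
Then $h_j^2=h_{j+1}$ and $e^{\Lambda\kappa_j\theta_j}=h_j^{-1/4}$. Since $\omega(r)\ge\kappa_jr$ for $r\le h_{j+1}$,
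\[
\int_{h_{j+2}}^{h_{j+1}}\frac{dr}{\omega(r)}\le\frac{2^{j+1}}{\kappa_j}=8\Lambda\theta_j .
\]
So (\ref{eq:osgood}) implies that $\sum_j\theta_j=+\infty$.

Call $j$ {\it good} if $2\Lambda\kappa_j\le h_j^{-1/4}$. The other indices satisfy $\theta_j\le2^jh_j^{1/4}$, which is summable. Hence the sum of $\theta_j$ over the good indices diverges. For a good $j$ we have $\Lambda\kappa_jh_j\le1$ and
\begin{equation}\label{eq:epoch}
2\Lambda\kappa_jh_j\,e^{\Lambda\kappa_jt}\le h_j^{1/2}=h_{j-1}\qquad(0\le t\le\theta_j).
\end{equation}
Choose good indices $j_1>\dots>j_N$ with $h_{j_N-1}\le\eta$ and $\theta_{j_1}+\dots+\theta_{j_N}\ge T$. Set $h=h_{j_1}$.

2) {\it Admissible controls.} Let $\|x-\tilde x\|\le h$, and let $\alpha$ be admissible for $x$. Cover $[0,T]$ by consecutive intervals of lengths $\theta_{j_1},\theta_{j_2},\dots$, stopping at time $T$. On the $i$-th interval, apply Lemma \ref{lem:scale} with parameter $h_{j_i}$ to the current positions of the two trajectories. By (\ref{eq:epoch}) their distance stays below $h_{j_i-1}$. This is at most $\eta$, and it is at most $h_{j_{i+1}}$ if $i<N$, so the lemma applies again on the next interval. After time $T$, use the fixed admissible control of the point reached.

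We obtain a control $\Theta_0[\alpha]$, admissible for $\tilde x$, whose trajectory is within $\eta$ of $X(\cdot;x,\alpha)$ on $[0,T]$. The map used on each interval has delay $h$. Moreover, during the first $2h$ units of time of each interval, the output depends only on the position reached by the second trajectory. Hence $\Theta_0$ has delay $h$.

3) {\it Arbitrary controls.} Given $\alpha\in\mathcal A$, let $\tau=\tau_X(x,\alpha)$. If $\tau$ is finite, put $z=X(\tau;x,\alpha)\in\partial\Omega_X$, and let $\alpha^\circ$ be $\alpha$ up to time $\tau$, followed by $\alpha_z$. Otherwise let $\alpha^\circ=\alpha$.

By Assumption O and compactness, there are $r_0,c>0$ and, for each $z\in K_T\cap\partial\Omega_X$, a control $a(z)\in A$ such that
\[
\nabla\rho\cdot f(\cdot,a(z))\le-c\quad\mbox{on the ball of center $z$ and radius $r_0$}.
\]
We define $\Theta[\alpha]=\Theta_0[\alpha^\circ]$, except that, when $\tau\le T$, we switch to the constant control $a(z)$ at time $\tau+h$.

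If two controls agree on $[0,t]$, then their exit times are either equal and less than $t$, or both at least $t$. So $\alpha\mapsto\alpha^\circ$ is non-anticipating and $\Theta$ has delay $h$. Properties i) and ii) follow from point 2).

Finally, let $\tau\le T$. At time $\tau+h$ the second trajectory is within $\eta+Mh\le(M+1)\eta$ of $z$, so $\rho=O(\eta)$ there. From then on $\rho$ decreases at rate at least $c$, as long as the trajectory stays within $r_0$ of $z$. For small $\eta$ this gives $\tilde\tau\le\tau+O(\eta)$, with a constant independent of $x$, $\tilde x$ and $\alpha$. Taking $\eta$ small enough, we obtain iii).
\end{proof}

\end{document}
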